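# On the Convergence and Optimality of Gaussian Subspace Constrained Mean Shift with Nearest Neighbor Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

The subspace constrained mean shift (SCMS) looks for $d$-dimensional principal surfaces of $n$ points in $\mathbb R^D$ by projecting mean shift steps onto a moving subspace. Aliyari Ghassabeh, Linder and Takahara introduced two fast variations, in which the subspace is computed from $\kappa$ nearest neighbors among the data or among the current outputs. We study, for the Gaussian kernel, whether these variations converge and where. The first converges for every data set, initial point and dimension, as does any scheme that uses finitely many subspaces in any order. If $d<\kappa<n-D$, then for almost every data set and initial point it converges linearly to a strict local maximum of the density estimate in the constraint subspace. For independent samples from a smooth density, with suitable bandwidth and $\kappa$, and initial points where the density is bounded below, these limits approach the ridge of the density, defined with a weak eigenvalue inequality. The second variation converges for curves ($d=1$), provided the data span $\mathbb R^D$ and the eigengaps stay bounded away from zero. Its analysis rests on a new finiteness theorem for Gaussian kernel estimates, derived from Ax's transcendence theorem.

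**Keywords:** Subspace constrained mean shift, principal curves, density ridges, nearest neighbors, convergence, functional transcendence.

## 1. Introduction

High dimensional observations often concentrate near a curve or surface of low dimension. Principal curves and surfaces, introduced by Hastie and Stuetzle [1], describe such structure. Ozertem and Erdogmus [2] defined them locally, as ridges of the probability density function (pdf), and proposed the subspace constrained mean shift (SCMS) algorithm to compute them. They asserted that the algorithm converges and that its limit lies on a principal surface.

Aliyari Ghassabeh, Linder and Takahara [3] observed that neither assertion had been established. They proved that the density values along the iterates converge and that the steps tend to zero, whatever subspaces are used. This freedom led them to two variations based on the nearest neighbor covariance matrices of Wang and Carreira-Perpiñán [4]. In the first, called Cov. 1, the neighbors are data points. In the second, Cov. 2, they are the current outputs. In the experiments of [3], both were about three to six times faster than the original algorithm, with comparable or smaller error. Two questions were left open: convergence of the iterates, and optimality, meaning convergence to a principal surface.

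For the unconstrained mean shift, convergence is now known through the Łojasiewicz inequality [5]. Also, H. Wang [6] has shown that a Gaussian kernel estimate has finitely many stationary points; see [7], [8] for extensions. For SCMS, Zhang and Chen [9] and Qiao [10] prove linear convergence from a neighborhood of a ridge that satisfies eigengap and third derivative conditions. Qiao and Polonik [11] show that SCMS can miss parts of the ridge, and they propose algorithms that ascend a different objective. Qiao [10] shows that the attractors of SCMS are determined by the Jacobian of the projected gradient, and not by the eigenvalue condition in the definition of a ridge. These results use subspaces computed from the Hessian. They do not apply to nearest neighbor subspaces, which jump and, in Cov. 2, couple all the trajectories. Aliyari Ghassabeh and Rudzicz [12] treat variations of SCMS after altering the mean shift step.

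We address both questions of [3] for the unaltered nearest neighbor algorithms with the Gaussian kernel. Cov. 1 always converges (Theorem 1). For $d<\kappa<n-D$ and almost all data and initial points, it converges linearly to a constrained strict local maximum (Theorem 3). Under sampling conditions that include an explicit range for $\kappa$, these limits approach the ridge of the true pdf, with the eigenvalue condition in its weak form (Theorem 4). Theorems 1 and 3 also cover the original algorithm once its matrix is randomly rounded, to any precision. For Cov. 2 we prove convergence for curves, assuming spanning data and an eigengap along the run (Theorem 2).

## 2. Locally Defined Principal Curves and Surfaces

Let $f$ be a twice continuously differentiable pdf on $\mathbb R^D$. Write $H(x)$ for its Hessian and $\lambda_1(x)\ge\dots\ge\lambda_D(x)$ for the eigenvalues of $H(x)$. Throughout, $1\le d<D$.

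**Definition 1.** *The set $\mathcal C^d$ consists of the points $x$ with $f(x)>0$ at which $\nabla f(x)$ is orthogonal to $D-d$ orthonormal eigenvectors of $H(x)$ belonging to $\lambda_{d+1}(x),\dots,\lambda_D(x)$. The ridge is*
$$\mathcal R^d=\{x\in\mathcal C^d:\lambda_{d+1}(x)\le0\}.$$

With the strict inequality $\lambda_{d+1}<0$, this is the usual form of the principal surface of [2] in the statistical literature [9], [13]. We allow equality because Theorem 4 concerns limits of estimates. The set $\mathcal C^d$ expresses the first order condition for a constrained maximum, and $\mathcal R^d$ adds the second order condition.

## 3. The Gaussian Kernel Estimate and the Mean Shift

For data $x_1,\dots,x_n\in\mathbb R^D$ and bandwidth $h>0$, let
$$\hat f(y)=\frac{1}{n(2\pi h^2)^{D/2}}\sum_{k=1}^n\exp\Big(-\frac{\|y-x_k\|^2}{2h^2}\Big),\tag{1}$$
and let $\hat H$ be its Hessian. Give $x_k$ a weight proportional to the $k$th term of (1), and let $\mu(y)$ and $S(y)$ be the resulting mean and covariance matrix. The mean shift vector and the local inverse covariance matrix are
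$$m(y)=\mu(y)-y=h^2\nabla\log\hat f(y),\qquad \hat\Sigma^{-1}(y)=-\nabla^2\log\hat f(y)=h^{-2}I-h^{-4}S(y).\tag{2}$$
The matrix $S(y)$ is bounded in $y$. We say that the data *span* $\mathbb R^D$ if no affine hyperplane contains them. In that case $S(y)$ is positive definite.

For a linear subspace $W\neq\{0\}$, let $P_W$ be the orthogonal projection onto $W$ and put
$$Z_W=\{y:P_W\nabla\hat f(y)=0\}.$$

**Proposition 1.** *The set $Z_W$ meets every translate of $W$ in finitely many points.*

*Proof.* On a translate of $W$, the function $\hat f$ is a positive multiple of a finite Gaussian mixture with a common covariance matrix. Every such mixture has finitely many stationary points ([6]; see also [7, Theorem 1.1]). □

For Cov. 2 we need a finiteness statement about several points at once, at which the gradient need not vanish. Recall that a set is semialgebraic if it is a finite Boolean combination of sets given by polynomial inequalities. A map is semialgebraic if its graph is.

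**Proposition 2.** *Assume that the data span $\mathbb R^D$. Let $\mathcal S\subset(\mathbb R^D)^\ell$ be semialgebraic, and let $v_1,\dots,v_\ell$ be semialgebraic maps from $\mathcal S$ to the unit sphere of $\mathbb R^D$. For any $c_1,\dots,c_\ell>0$, only finitely many $Y=(y^1,\dots,y^\ell)\in\mathcal S$ satisfy*
$$\hat f(y^i)=c_i,\qquad\nabla\hat f(y^i)\in\mathbb R\,v_i(Y),\qquad i=1,\dots,\ell.\tag{3}$$

No nondegeneracy of the system (3) is assumed. We use two standard facts.

- *Ax's theorem* [14, Theorem 3]. Let $z_1,\dots,z_r$, $r\ge1$, be real analytic functions on an interval such that no nontrivial rational linear combination of them is constant. Then $\mathbb R(z_1,\dots,z_r,e^{z_1},\dots,e^{z_r})$ has transcendence degree at least $r+1$ over $\mathbb R$.
- *Derivations* [15, Ch. VIII, §5]. Let $\mathbb K_0\subset\mathbb K_1\subset\mathbb F$ be fields of characteristic zero, with $\mathbb K_1$ finitely generated over $\mathbb K_0$. The derivations $\mathbb K_1\to\mathbb F$ that vanish on $\mathbb K_0$ form an $\mathbb F$-vector space of dimension $\operatorname{trdeg}(\mathbb K_1/\mathbb K_0)$.

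The idea of applying Ax's theorem along an analytic arc of solutions is due to Wang [6]. His argument uses the fact that a stationary point is a rational function of the kernel values. This is not available for (3), so we compare two spaces of derivations instead.

*Proof.* By scaling we may take $h=1$. Suppose that (3) has infinitely many solutions. The corresponding points $(Y,v_1(Y),\dots,v_\ell(Y))$ form an infinite bounded semianalytic set. By the curve selection lemma [16], this set contains a nonconstant analytic arc $t\mapsto(Y(t),v_1(t),\dots,v_\ell(t))$. Since the $v_i$ are functions of $Y$, the arc $Y(t)$ is nonconstant.

We work in the field of real meromorphic functions of $t$. Let $\mathbb K$ be the subfield generated over $\mathbb R$ by the coordinates of $Y$ and of the $v_i$.

We claim that $\mathbb K$ is algebraic over $\mathbb R(Y)$. Let $w$ be a coordinate of some $v_i$. Its graph is described by the signs of finitely many polynomials $Q(Y,s)$. For each $Y\in\mathcal S$, the number $w(Y)$ is a root of some $Q(Y,\cdot)$ that is not the zero polynomial. Otherwise all signs would be constant for $s$ near $w(Y)$, and the graph would contain a vertical segment. One $Q$ serves for uncountably many $t$. By analyticity $Q(Y(t),w(t))\equiv0$, and some coefficient of $Q(Y(t),\cdot)$ is not identically zero. This proves the claim.

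Now set
$$u_{ik}=-\tfrac12\|y^i-x_k\|^2\in\mathbb K,\qquad E_{ik}=e^{u_{ik}},\qquad\mathbb F=\mathbb K(E_{ik}:i\le\ell,\ k\le n).$$
Let $r$ be the dimension over $\mathbb Q$ of the span of the $u_{ik}$ modulo constants. If $r=0$, then every $(x_k-x_1)^Ty^i$ is constant, and hence so is $Y$. Thus $r\ge1$, and Ax's theorem gives
$$\operatorname{trdeg}(\mathbb F/\mathbb K)+\operatorname{trdeg}(\mathbb K/\mathbb R)\ge r+1.\tag{4}$$
Let $\mathcal T$ be the space of $\theta\in\mathbb F^{\ell n}$ such that $\sum a_{ik}\theta_{ik}=0$ for all integer arrays $(a_{ik})$ for which $\sum a_{ik}u_{ik}$ is constant. Then $\dim_{\mathbb F}\mathcal T=r$. We define two injective linear maps into $\mathcal T$.

The first sends a derivation $\partial:\mathbb F\to\mathbb F$ that vanishes on $\mathbb K$ to $(\partial E_{ik}/E_{ik})$. Its image lies in $\mathcal T$, because $\prod E_{ik}^{a_{ik}}$ is constant whenever $\sum a_{ik}u_{ik}$ is. It is injective because the $E_{ik}$ generate $\mathbb F$ over $\mathbb K$.

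The second sends a derivation $\partial':\mathbb K\to\mathbb F$ that vanishes on $\mathbb R$ to $(\partial'u_{ik})\in\mathcal T$. Writing $\xi_i=\partial'y^i$, we have $\partial'u_{ik}=(x_k-y^i)^T\xi_i$. If all these vanish, then $\xi_i=0$ for every $i$, since the data span. Then $\partial'=0$, since $\mathbb K$ is algebraic over $\mathbb R(Y)$.

By (4), the two images share a nonzero vector $\theta$. Thus, for some $\partial$ and $\xi_1,\dots,\xi_\ell$,
$$\theta_{ik}=\partial E_{ik}/E_{ik}=(x_k-y^i)^T\xi_i .$$
By (3), the sum $\sum_kE_{ik}$ is constant, and
$$\sum_kE_{ik}(x_k-y^i)=\alpha_iv_i\tag{5}$$
for some $\alpha_i\in\mathbb F$. Applying $\partial$ to the constant sum and using (5), we obtain
$$0=\sum_kE_{ik}\theta_{ik}=\alpha_i\,v_i^T\xi_i.$$
Hence $\alpha_i=0$ or $v_i^T\xi_i=0$ in $\mathbb F$. Applying $\partial$ to (5) and taking the inner product with $\xi_i$ gives, in either case,
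$$\sum_kE_{ik}\theta_{ik}^2=(\partial\alpha_i)\,v_i^T\xi_i=0 .$$
The $E_{ik}$ are positive functions and the $\theta_{ik}$ are real. Therefore $\theta=0$, a contradiction. □

## 4. Subspace Constrained Mean Shift Algorithms

Each algorithm starts from a point $y_1$ and repeats the following steps.

1. Choose a subspace $L_j$ of dimension $D-d$.
2. Set $y_{j+1}=y_j+P_{L_j}m(y_j)$.

We omit the stopping rule and study the whole sequence. In [2], $L_j$ is spanned by eigenvectors for the $D-d$ largest eigenvalues of $\hat\Sigma^{-1}(y_j)$. We consider three other choices, of which the first two are from [3]. Let $2\le\kappa\le n$.

(i) **Cov. 1.** Form the sample covariance matrix of $\kappa$ data points nearest to $y_j$. Let $L_j$ be spanned by eigenvectors for its $D-d$ smallest eigenvalues.

(ii) **Cov. 2.** Run $n$ sequences $y_j^1,\dots,y_j^n$ simultaneously, usually with $y_1^i=x_i$. Choose the subspace for $y_j^i$ as in (i), using its $\kappa$ nearest neighbors among $y_j^1,\dots,y_j^n$.

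(iii) **Rounded SCMS.** Fix a precision $\delta>0$ and an offset $\omega\in[0,1)$. Replace each entry $s$ of $\hat\Sigma^{-1}(y_j)$ by $\delta\lfloor s/\delta+\omega\rfloor$, and then proceed as in [2].

Ties between distances may be broken arbitrarily. Ties between eigenvalues are broken by a fixed rule that depends only on the matrix.

By (2), the function $\log\hat f(y)+\|y\|^2/2h^2$ is convex. Since $m(y_j)^T(y_{j+1}-y_j)=\|y_{j+1}-y_j\|^2$, it follows that
$$\log\hat f(y_{j+1})-\log\hat f(y_j)\ge\frac{\|y_{j+1}-y_j\|^2}{2h^2}.$$
As $\hat f$ is bounded and vanishes at infinity, this recovers the Gaussian case of [3, Proposition 2]. For any subspaces $L_j$,
$$\{y_j\}\text{ is bounded},\quad\{\hat f(y_j)\}\text{ is nondecreasing and convergent},\quad P_{L_j}m(y_j)=y_{j+1}-y_j\to0.\tag{6}$$
These properties do not imply convergence of $\{y_j\}$, as Example 1 below shows. The next two theorems establish convergence for the algorithms above. All theorems are proved in the Appendix.

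**Theorem 1.** *Let the data, the bandwidth and $y_1$ be arbitrary. If the subspaces $L_j$ take finitely many values, in any order, then $\{y_j\}$ converges to a point $p$. Moreover, $\nabla\hat f(p)$ is orthogonal to every subspace that occurs infinitely often. In particular, Cov. 1 and rounded SCMS always converge.*

**Theorem 2.** *Let $d=1$, let the data span $\mathbb R^D$, and run Cov. 2 from any initial points. Let $\gamma_j$ be the minimum, over the $n$ covariance matrices used in iteration $j$, of the difference between the two largest eigenvalues. If $\liminf_j\gamma_j>0$, then all $n$ sequences converge.*

*Remarks.*

(a) With a single data point at the origin, the iteration is a product of orthogonal projections. Theorem 1 then reduces to the finite dimensional convergence theorem of Práger [17]; see also Amemiya and Ando [18]. For nonconvex functions, convergence proofs based on the Łojasiewicz inequality, such as [19], require every subspace to recur at bounded intervals and yield a path of finite length. Example 2 shows that the length can be infinite under the hypothesis of Theorem 1.

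(b) Rounding any bounded sequence of matrices leaves finitely many subspaces. Hence Cov. 2 with rounded covariance matrices converges for every $d$ and every data set, with no gap condition.

(c) The limit in Theorem 2 is self-consistent: at each output, the gradient lies along the first principal direction of $\kappa$ nearest outputs. Eigengaps are also assumed in [9] and [10]. Theorem 2 needs no initialization near the limit and no stability of the limit.

## 5. Optimality

We now identify the limits. "Almost every" refers to Lebesgue measure, and a data set is regarded as a point of $\mathbb R^{nD}$.

**Theorem 3.** *Fix $h>0$, and consider either*

*(i) Cov. 1 with $d<\kappa<n-D$, for almost every data set, or*

*(ii) rounded SCMS with $n>D$ and a fixed $\delta>0$, for almost every data set and almost every $\omega$.*

*For almost every $y_1$, the subspaces $L_j$ are eventually equal to a single subspace $L$, and the limit $p$ satisfies*
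$$P_L\nabla\hat f(p)=0,\qquad \xi^T\hat H(p)\xi<0\quad\text{for all }\xi\in L\setminus\{0\}.\tag{7}$$
*Moreover, $\|y_j-p\|=O(\rho^j)$ for some $\rho<1$ that depends on the run.*

Thus $p$ is a strict local maximum of $\hat f$ on $p+L$, and $\hat H(p)$ has at least $D-d$ negative eigenvalues. Although Cov. 1 never computes a Hessian, in large samples its limits also satisfy the eigenvector condition of Definition 1 asymptotically.

**Theorem 4.** *Let $x_1,x_2,\dots$ be independent with a twice continuously differentiable pdf $f$ that vanishes at infinity. Let $h=h_n$ be deterministic bandwidths for which $\hat f$, $\nabla\hat f$ and $\hat H$ converge uniformly to $f$, $\nabla f$ and $H$, almost surely. Let $\kappa=\kappa_n$ satisfy*
$$\frac{\kappa}{n}\to0,\qquad\frac{\kappa^{D+4}}{n^4(\log n)^D}\to\infty.\tag{8}$$
*Fix $\eta>0$. Denote by $p_n$ the limit of Cov. 1 on the first $n$ observations, started from a point $z_n$ with $f(z_n)\ge\eta$. With probability one, the following hold.*

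*(i) For every such sequence $\{z_n\}$, $\operatorname{dist}(p_n,\mathcal C^d)\to0$.*

*(ii) There are null sets $\mathcal N_n$, depending on the sample, such that $\operatorname{dist}(p_n,\mathcal R^d)\to0$ whenever, in addition, $z_n\notin\mathcal N_n$ for all $n$.*

*Remarks.*

(a) Condition (8) holds for $\kappa=\lceil n^\alpha\rceil$ with $4/(D+4)<\alpha<1$. The bandwidth condition holds for $h=n^{-\beta}$ with $0<\beta<1/(D+4)$, if $f$ and its first two derivatives are bounded and uniformly continuous. This follows from standard uniform bounds for kernel estimates [20].

(b) Data points perturbed by arbitrarily small independent noise with a density avoid the exceptional null sets with probability one. Theorems 1, 2 and 4(i) need no perturbation.

(c) The contrast with [10] has a simple cause. A smoothly varying projection contributes its own derivative to the linearized iteration. The projections in Theorem 3 are constant near the limit, so the Hessian alone decides stability.

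(d) For rounded SCMS, $L$ is spanned by the $D-d$ leading eigenvectors of a symmetric matrix whose entries are within $\delta$ of those of $\hat\Sigma^{-1}(p)$. In this sense the limit satisfies the eigenvector condition of [2] to any prescribed precision, while (7) holds exactly.

## 6. Examples

**Example 1.** Finiteness cannot be dropped from Theorem 1. Take $D=2$, $d=1$, one data point at the origin, and $y_1\ne0$. Then $y_{j+1}$ is the projection of $y_j$ onto $L_j^\perp$. Choose this line at the counterclockwise angle $1/j$ from $y_j$. Since $\prod\cos(1/j)>0$ and $\sum1/j=\infty$, the sequence accumulates on a whole circle.

**Example 2.** A sequence covered by Theorem 1 can have infinite length. The construction is a shrinking version of the hexagon in Powell's example for coordinate search [21].

Take $D=3$, $d=2$ and $h=1$. Let $A$ have diagonal entries $0$ and all other entries $1/4$. Its eigenvalues are $1/2,-1/4,-1/4$. As data take the eight points with coordinates $(\pm\sqrt{3/2},\pm\sqrt{3/4},\pm\sqrt{3/4})$ in a corresponding orthonormal eigenbasis. Then $S(0)=I+A$ and $m$ is odd, so $m(y)=Ay+O(\|y\|^3)$.

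Each $L_j$ will be one of the three standard coordinate axes. Let $(s,t,w)$ list the coordinates of $y$, or of $-y$, in any order. A step along the $s$-axis adds $(t+w)/4$ to $s$, up to a cubic error. Choose $b>0$ such that this error is at most $br^3/8$ whenever $\|y\|\le3r$ and $r$ is small. Start a stage with $r$ small, $3br^2\le1/10$, and
$$t=r>0,\qquad -2r\le s\le0,\qquad br^3\le t+w\le3br^3.\tag{9}$$
Put $r'=-w$, so that $r'\in[r-3br^3,\,r-br^3]$.

While $-2r\le s\le r$, each step along the $s$-axis increases $s$ by an amount between $br^3/8$ and $br^3$. The interval $[r'-3br'^3,\,r'-br'^3]$ is longer than $br^3$ and lies in $[0.8r,r]$. Hence $s$ enters this interval after finitely many steps, and we end the stage there. The stage has length at least $0.8r$. The triple $(-t,-w,-s)$ now satisfies (9) with $r'$ in place of $r$, so the construction can be repeated.

The successive sizes satisfy
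$$r_k(1-3br_k^2)\le r_{k+1}\le r_k(1-br_k^2).$$
The upper bound gives $r_k\to0$. The lower bound then forces $\sum r_k^2=\infty$, and hence $\sum r_k=\infty$. Thus $y_j\to0$ along a path of infinite length.

## 7. Discussion

For the Gaussian kernel, Cov. 1 converges unconditionally, and under the hypotheses of Theorems 3 and 4 its limits have the optimality properties sought in [3]. Theorem 4 is one-sided. It excludes spurious outputs in the limit, but it does not show that every ridge point is approached. We have not proved convergence of unrounded Cov. 2 for $d\ge2$, or for curves when an eigengap closes. The results do not cover the unrounded algorithm of [2] or other kernels.

## Appendix

In the proofs of Theorems 1–3 we rescale so that $h=1$.

*Proof of Theorem 1.* Let $\mathcal L$ be the finite set of subspaces used. Let $\Omega$ be the set of limit points of $\{y_j\}$, which is nonempty by (6). Define
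$$\mathcal I(y)=\{L\in\mathcal L:P_Lm(y)=0\}.$$
By (6), $\mathcal I(y)\ne\emptyset$ for $y\in\Omega$. Choose $p\in\Omega$ for which $\mathcal I(p)$ has the fewest elements. Let $W$ be the sum of the subspaces in $\mathcal I(p)$, so that $p\in Z_W$.

Suppose that $\{y_j\}$ does not converge to $p$. Then a sufficiently small closed ball $B$ about $p$ has three properties:

1. $y_j\notin B$ for infinitely many $j$.
2. $P_Lm$ has no zero in $B$ if $L\in\mathcal L\setminus\mathcal I(p)$.
3. $p$ is the only point of $Z_W$ in $B\cap(p+W)$.

The third follows from Proposition 1. By property 2, compactness of $B$ and (6), for all large $j$ we have $L_j\in\mathcal I(p)$ whenever $y_j\in B$.

Choose $j_k\to\infty$ with $y_{j_k}\to p$. Let $l_k$ be the first index after $j_k$ with $y_{l_k}\notin B$. For large $k$, all steps between these indices lie in $W$, so $y_{l_k}-y_{j_k}\in W$. Since the steps tend to zero, a subsequence of $\{y_{l_k}\}$ converges to a point $q\in\Omega\cap(p+W)$ on the boundary of $B$.

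Property 2 gives $\mathcal I(q)\subset\mathcal I(p)$, and the choice of $p$ gives equality. Hence $q\in Z_W$, contrary to property 3. This proves convergence. The statement about $\nabla\hat f(p)$ follows from (6).

Cov. 1 uses at most $\binom n\kappa$ subspaces. Rounded SCMS uses finitely many because $\hat\Sigma^{-1}$ is bounded. □

*Proof of Theorem 2.* Property (6) applies to each of the $n$ sequences. Put $c_i=\lim_j\hat f(y_j^i)>0$ and $Y_j=(y_j^1,\dots,y_j^n)$.

Let $Y^*$ be a limit point of $\{Y_j\}$. Choose a subsequence converging to $Y^*$ along which the index sets $N_1,\dots,N_n$ of the neighbors are constant. Let $\mathcal S$ be the set of configurations $Y$ such that, for each $i$, the covariance matrix of $(y^a)_{a\in N_i}$ has a simple largest eigenvalue. Let $v_i(Y)$ be the corresponding unit eigenvector whose first nonzero coordinate is positive. The set $\mathcal S$ and the maps $v_i$ are semialgebraic, and $v_iv_i^T$ is continuous on the open set $\mathcal S$.

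The gap hypothesis gives $Y^*\in\mathcal S$. Passing to the limit in (6), with the projections $I-v_iv_i^T$, shows that $Y^*$ satisfies (3). There are finitely many choices of $N_1,\dots,N_n$. Proposition 2 therefore shows that $\{Y_j\}$ has finitely many limit points. A bounded sequence with finitely many limit points and steps tending to zero converges. □

For Theorem 3, call $p\in Z_W$ *degenerate* if the quadratic form $\hat H(p)$ is singular on $W$.

**Lemma 1.** *Fix all data points except one, denoted by $x$. Fix also a subspace $W\ne\{0\}$ and an affine hyperplane $\Pi$. Let $\mathcal B$ be the set of points of $Z_W$ that are degenerate or lie in $\Pi$. For almost every $x$, the set $\mathcal B+W$ is null in $\mathbb R^D$.*

*Proof.* Up to a positive constant, $P_W\nabla\hat f(y)$ equals
$$F(y,x)=F_0(y)+e^{-\|x-y\|^2/2}P_W(x-y),$$
where $F_0$ is analytic, vanishes at infinity, and does not depend on $x$. We have
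$$\partial_xF=e^{-\|x-y\|^2/2}P_W\big(I-(x-y)(x-y)^T\big).$$
This maps onto $W$ unless $x-y$ is a unit vector in $W$. At a zero of $F$ of this exceptional kind,
$$\|F_0(y)\|^2=e^{-1},\qquad x=y-e^{1/2}F_0(y).$$
The first equation is a nontrivial analytic equation, so it defines a null set of $y$. By the second, exceptional zeros occur only for a null set of $x$.

The remaining zeros of $F$ form a manifold $\mathcal Z$ of dimension $D+\dim W^\perp$. Since $\partial_xF$ is onto there, those with $y\in\Pi$ form a submanifold of dimension one less. Consider the map
$$\pi:\mathcal Z\to\mathbb R^D\times W^\perp,\qquad\pi(y,x)=(x,P_{W^\perp}y),$$
between manifolds of equal dimension. The kernel of its derivative consists of the vectors $(\xi,0)$ with $\xi\in W$ and $P_W\hat H(y)\xi=0$. Thus its critical points are exactly the pairs with $y$ degenerate.

By Sard's theorem their image is null, and so is the image of the submanifold $\{y\in\Pi\}$. By Fubini's theorem, $P_{W^\perp}\mathcal B$ is null in $W^\perp$ for almost every $x$. When $W=\mathbb R^D$, this means that $\mathcal B$ is empty. □

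*Proof of Theorem 3.* Almost every data set spans $\mathbb R^D$, and we assume this. Put $T_L(y)=y+P_Lm(y)$. By (2), its derivative is $I-P_L+P_LS(y)$. A vector $\xi$ in the kernel lies in $L$ and satisfies $\xi^TS(y)\xi=0$, so $\xi=0$. Hence $T_L$ is a local diffeomorphism, and preimages of null sets under it are null. Every iterate is the image of $y_1$ under one of countably many compositions of such maps. Consequently:

(∗) For any fixed null set, and almost every $y_1$, no iterate lies in that set.

By Theorem 1, $y_j$ converges to a point $p$. Let $W$ be the sum of the subspaces used infinitely often. Then
$$p\in Z_W,\qquad y_j\in p+W\quad\text{for all large }j.\tag{10}$$
We first show that, for almost every $y_1$, the subspaces are eventually constant and $p$ is nondegenerate.

*Case (i).* For almost every data set, the points are distinct and no $D+2$ of them lie on a sphere. Also, the covariance matrix of every $\kappa$-subset $N$ has $\min(\kappa-1,D)\ge d$ distinct nonzero eigenvalues. Indeed, each of these conditions fails only within the zero set of a nonzero polynomial. The subspace $L_N$ is then determined by the points of $N$ without tie-breaking.

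Fix an index $k_0$, a nonempty family of $\kappa$-subsets omitting $k_0$, and distinct indices $a,b\ne k_0$. Neither the sum $W'$ of the corresponding subspaces $L_N$ nor the perpendicular bisector $\Pi$ of $x_a$ and $x_b$ depends on $x_{k_0}$. We may therefore apply Lemma 1 with $x=x_{k_0}$. The sets involved are $\sigma$-compact jointly with the data, so Fubini's theorem applies. For almost every data set, the conclusion of the lemma thus holds for all these finitely many choices. By (∗), for almost every $y_1$ the iterates avoid all the resulting sets $\mathcal B+W'$.

Let $R$ be the $\kappa$th smallest distance from $p$ to the data. Every neighbor set used infinitely often is a set of $\kappa$ nearest neighbors of $p$. It therefore lies in the closed ball of radius $R$ about $p$. This ball contains at most $(\kappa-1)+(D+1)<n$ data points, so it omits some $x_{k_0}$.

Thus $W$ is one of the subspaces $W'$ associated with this $k_0$. By (10), $p$ is nondegenerate and lies on no bisector of two data points in the ball. The set of $\kappa$ nearest neighbors of $p$ is then unique, and $L_j=W$ eventually.

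*Case (ii).* The subspaces associated with symmetric matrices having entries in $\delta\mathbb Z$ form a countable family that depends neither on the data nor on $\omega$. The same is true of their finite sums $W'$. By Lemma 1 and Fubini's theorem, for almost every data set and every $W'$, the translates of $W'$ containing a degenerate point of $Z_{W'}$ have null union.

Fix such a data set. Call $y$ a threshold point if $s/\delta+\omega$ is an integer for some entry $s$ of $\hat\Sigma^{-1}(y)$. By Proposition 1, a given translate of $W'$ contains a threshold point of $Z_{W'}$ for only finitely many $\omega$. By Fubini's theorem, for almost every $\omega$ these translates also have null union.

By (∗) and (10), for almost every $y_1$ the limit $p$ is neither degenerate nor a threshold point. The rounded matrix is then constant near $p$, so again $L_j=W$ eventually.

*The second order condition.* In both cases write $L=W$. The map $T_L$ preserves each translate of $L$ and is a local diffeomorphism of it. At $p\in Z_L$, its derivative along $L$ is the symmetric positive definite operator
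$$P_LS(p)|_L=I+\hat f(p)^{-1}P_L\hat H(p)|_L.\tag{11}$$
We use the stable manifold argument familiar from gradient descent [22].

Suppose that $p$ is nondegenerate and $\hat H(p)$ is not negative definite on $L$. By (11), $p$ is a hyperbolic fixed point in $p+L$ with an eigenvalue greater than one. By the stable manifold theorem, every $T_L$-orbit converging to $p$ eventually lies in a fixed submanifold of positive codimension in $p+L$. The points attracted to $p$ therefore form a null subset of $p+L$.

Each translate of $L$ contains finitely many such $p$. By Fubini's theorem, the Borel set of all points attracted to such a $p$ under $T_L$ is null in $\mathbb R^D$. Applying (∗) to the union of these sets over $L$ proves (7).

Finally, (7) places the eigenvalues of (11) in $(0,1)$. Thus $T_L$ is a contraction near $p$ in $p+L$, which gives the linear rate. □

*Proof of Theorem 4.* Let $\nu$ be the distribution with pdf $f$, and let $\nu_n$ be the empirical distribution. The intersections of closed balls with sets $\{w>0\}$, where $w$ is a polynomial of degree at most two, form a Vapnik–Chervonenkis class. The relative deviation inequalities for such classes [23, Theorem 5.1] and the Borel–Cantelli lemma give a constant $C$ such that, almost surely, for all large $n$ and all sets $G$ in the class,
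$$|\nu_n(G)-\nu(G)|\le C\Big(\sqrt{\frac{\nu(G)\log n}{n}}+\frac{\log n}{n}\Big).$$
Let $B$ be a ball, and let $w$ be such a polynomial with $|w|\le1$ on $B$. Integrating over the level sets of $w$ gives
$$\Big|\int_Bw\,d(\nu_n-\nu)\Big|\le2C\Big(\sqrt{\frac{\nu(B)\log n}{n}}+\frac{\log n}{n}\Big).\tag{12}$$

Fix a sample for which (12) and the assumed uniform convergence hold, no $D+2$ observations lie on a sphere, and Theorem 3(i) applies for all large $n$. These events have probability one. For large $n$, let $\mathcal N_n$ be the exceptional set of initial points in Theorem 3(i). For the remaining $n$, take it empty.

By (6) and uniform convergence, $f(p_n)\ge\eta-o(1)$. Hence $\{p_n\}$ is bounded. It suffices to show that each of its limit points $x$ lies in $\mathcal C^d$, and in $\mathcal R^d$ in case (ii). Pass to a subsequence with $p_n\to x$, and note that $f(x)\ge\eta$.

Choose a neighbor set used infinitely often in the $n$th run, and let $L^{(n)}$ be its subspace. This is a set of $\kappa$ nearest neighbors of $p_n$. By Theorem 1, $\nabla\hat f(p_n)\perp L^{(n)}$.

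Let $B_n$ be the smallest closed ball about $p_n$ containing these neighbors, and let $r_n$ be its radius. Then $\kappa\le n\nu_n(B_n)\le\kappa+D$. Condition (8) implies $\kappa/\log n\to\infty$, so (12) gives $\nu(B_n)\sim\kappa/n$. Since $f$ is continuous and positive at $x$, it follows that $r_n\to0$ and $r_n^D\asymp\kappa/n$. By (8),
$$\sqrt{(\log n)/\kappa}=o(r_n^2).$$

Rescale $B_n$ to the unit ball by $\xi=(y-p_n)/r_n$. By (12), the first and second moments of the rescaled neighbors differ by $o(r_n^2)$ from those of $\xi$ under $\nu$ conditioned on $B_n$. The at most $D$ omitted boundary points contribute only $O(1/\kappa)$.

The conditional density of $\xi$ is proportional to
$$1+r_na_n^T\xi+\tfrac12r_n^2\,\xi^TA\xi+o(r_n^2),$$
uniformly on the unit ball, where
$$a_n=\frac{\nabla f(p_n)}{f(p_n)}\to a=\frac{\nabla f(x)}{f(x)},\qquad A=\frac{H(x)}{f(x)}.$$
Under the uniform distribution on the unit ball, odd moments vanish and
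$$E[\xi\xi^T]=\frac{I}{D+2},\qquad E[(\xi^TA\xi)\,\xi\xi^T]=\frac{2A+(\operatorname{tr}A)I}{(D+2)(D+4)}.$$
In particular, the conditional mean is $r_na/(D+2)+o(r_n)$. The covariance matrix of the neighbors is therefore a positive multiple of
$$s_nI+\frac{r_n^2}{(D+2)(D+4)}\big(A'+o(1)\big),\qquad A'=A-\frac{D+4}{D+2}\,aa^T,$$
where $s_n$ is a scalar.

Thus $L^{(n)}$ is spanned by eigenvectors for the $D-d$ smallest eigenvalues of a symmetric matrix tending to $A'$. Along a further subsequence, $L^{(n)}$ converges to a subspace $L$. This subspace is invariant under $A'$, and no eigenvalue of $A'$ on $L$ exceeds an eigenvalue of $A'$ on $L^\perp$. Convergence of the gradients gives $a\perp L$.

It follows that $A$ and $A'$ agree on $L$, so $L$ and $L^\perp$ are invariant under $A$. On $L^\perp$, the difference $A-A'$ is positive semidefinite. Hence $L$ is spanned by eigenvectors for the $D-d$ smallest eigenvalues of $A$, and so of $H(x)$. (A similar comparison is used in [24] for ridges of transformed densities.) Since $\nabla f(x)\perp L$, we have $x\in\mathcal C^d$, which proves (i).

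In case (ii), (7) shows that $\hat H(p_n)$ is negative definite on $L^{(n)}$ for large $n$. In the limit, $H(x)$ is negative semidefinite on $L$. Therefore $\lambda_{d+1}(x)\le0$ and $x\in\mathcal R^d$. □
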